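# Learning Decision Lists of Arbitrary Half-Spaces with Few Alternations on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a distribution-free PAC learning algorithm for decision lists of half-spaces, balls and holes over $\{0,1\}^n$. For lists with polynomially many rules and $k$ alternations, it runs in time $2^{O((k+1)\sqrt n\log^2 n)}$ times a polynomial in $1/\epsilon$. No margin is assumed, and the weights, centers and radii are arbitrary. For inputs with $b$ bits per coordinate, $n$ is replaced by $nb$ in this bound. The algorithm rests on a construction of data-dependent features that uses no labels, and whose exponent is optimal for such constructions, up to logarithmic factors, when $k$ is polylogarithmic. If labels are flipped with input-dependent probabilities of at most $\nu<1/2$, greedy covering with these features returns a decision list of risk at most $\nu+\epsilon$, at the price of a factor $\tilde O(1/\epsilon)$ in the exponent.

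**Keywords:** decision list machines, intersections of half-spaces, data-dependent features, distribution-free learning, Massart noise, learning theory

## 1. Introduction

Marchand and Sokolova (2005) introduced the decision list machine (DLM) to go beyond the conjunctions and disjunctions of the set covering machine (Marchand and Shawe-Taylor, 2002). A DLM is a decision list of balls, holes or half-spaces, each built from two or three training examples. Their risk bound certifies a short list once it has been found. It does not say that a good classifier will be found whenever a short list of such features explains the data.

Classical algorithms give little help with this question in high dimension. Rivest (1987) learns decision lists by searching through the features. Kivinen et al. (1992) and Dhagat and Hellerstein (1994) cope with many irrelevant features when the list has few *alternations*, that is, few changes of output from one rule to the next. But they also search through the features, and the cube $\{0,1\}^n$ has $2^{\Theta(n^2)}$ half-spaces. Polynomial threshold representations do not help either, since a conjunction of two half-spaces can require degree $\Omega(n)$ (Sherstov, 2013).

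Two recent algorithms run in time $2^{\tilde O(\sqrt n)}$ in special cases. Alman et al. (2026) learn any function of a constant number of half-spaces. Patel and Vempala (2026) learn a conjunction of polynomially many half-spaces that has an inverse-polynomial margin.

In this paper we allow many rules, alternations and arbitrary weights together. For inputs with $n$ coordinates of $b$ bits each, and a target list with $r$ rules and $k$ alternations, we learn under every distribution in time

$$\exp\Big(O\big((k+1)\sqrt{nb}\,\ln(2nb)\ln(2nbr)\big)\Big)\cdot \mathrm{poly}(1/\epsilon,\ln(1/\delta)).$$

On the cube, with $r$ polynomial in $n$, this is $2^{\tilde O(\sqrt n)}$ for polylogarithmic $k$. It is $2^{n^{1-\Omega(1)}}$ for $k\le n^{1/2-\Omega(1)}$. We also tolerate bounded label noise, with a worse dependence on $\epsilon$. The classifiers returned are much larger than the target, and real inputs of unlimited precision are not covered.

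Our features are derived from averages of about $\sqrt{nb}$ examples. If the examples lie in an unknown half-space, so does their average. Since the inputs are discrete, many disjoint groups of examples have exactly the same average, and exact equality is what lets us dispense with a margin. Repeated averaging and refitting then produce a large set of examples lying almost entirely in the half-space. No labels are involved, so this works for any rule of the list, even one that earlier rules partly override. If they override much of the set we reach, we repeat the process with one of them. This happens at most once per alternation.

The idea of guessing about $\sqrt n$ examples from one half-space comes from Patel and Vempala (2026). Weak learning through a region where the target is nearly constant is the strategy of Alman et al. (2026). Other borrowed tools are credited where they are used.

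## 2. Decision Lists of Half-Spaces, Balls and Holes

The input space is $\mathcal X=\{0,\dots,2^b-1\}^n$. A target $f$ has the form

> If $h_1(x)$ then $a_1$, else if $h_2(x)$ then $a_2$, …, else if $h_r(x)$ then $a_r$, else $a_{r+1}$,

where $a_j\in\{0,1\}$. Each $h_j$ is the indicator of a half-space, a Euclidean ball, or a hole (the complement of a ball), with arbitrary real parameters. Rule $j$ *fires* on $x$ if $h_j(x)=1$.

An alternation is an index $j<r$ with $a_j\ne a_{j+1}$. Thus $k$ alternations divide the rules into $k+1$ *blocks* of consecutive rules with equal outputs, and conjunctions and disjunctions have $k=0$. We treat the default as a rule that always fires and forms one further block. The learner is given upper bounds $r\geq 1$ and $k\ge0$, and $\mathcal L(r,k)$ denotes the corresponding class.

The three kinds of rules can be handled together. Put

$$\phi(x)=(1,x_1,\dots,x_n,\|x\|^2),\qquad d=n+2,\qquad U=n4^b,\qquad W=(dU)^d,$$

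so that $\phi(x)\in\{0,\dots,U\}^d$. For each rule $h$ there is a vector $w\in\mathbb R^d$ with

$$w\cdot\phi(x)\ge1\ \text{ if }h(x)=1,\qquad w\cdot\phi(x)\le0\ \text{ if }h(x)=0,\qquad \|w\|_\infty\le W. \tag{1}$$

Indeed, $h$ is defined by a linear inequality in $\phi(x)$ and $\mathcal X$ is finite, so the first two conditions form a feasible linear system. Such a system has a solution obtained by solving a nonsingular square subsystem and setting the other unknowns to zero. Cramer's rule bounds its entries by $d!\,U^d\le W$.

Let $\alpha\in(0,1/4]$ be a parameter controlling the purity of our features. We use the quantities

$$
\begin{aligned}
t&=\lceil\sqrt{db}\,\rceil, & G&=(tU+1)^d, & \Delta&=\lceil d\ln(1+d^2U^2W^2)\rceil,\\
\beta&=2t(d+1)(\Delta+1), & B&=41\beta, & \eta&=\alpha/(r+8B),\\
D&=\lceil 4t^2G^{1/t}/\eta\rceil, & T&=(k+1)\lceil 2+(4/\alpha)\ln(4B)\rceil, & \gamma&=1/(4D^T).
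\end{aligned}
$$

All costs will be expressed through

$$\Gamma(\alpha)=\frac{k+1}{\alpha}\,\sqrt{nb}\,\ln(2nb)\,\ln\frac{2nbr}{\alpha}.$$

Since $\Delta=O(d^2(b+\ln d))$, the number $B$ is polynomial in $n$ and $b$. Hence $T=O((k+1)\ln(2nb)/\alpha)$. Both $\ln D$ and $t\ln(2/\eta)$ are $O(\sqrt{nb}\ln(2nbr/\alpha))$. Therefore

$$1/\gamma\le e^{O(\Gamma(\alpha))}\qquad\text{and}\qquad(\eta^t2^{-t-2})^{-T}\le e^{O(\Gamma(\alpha))}. \tag{2}$$

All hidden constants in this paper are absolute.

## 3. Data-Dependent Features

Fix $m$ training inputs, not necessarily distinct, and let $v_1,\dots,v_m$ be their images under $\phi$. For $I\subseteq\{1,\dots,m\}$, a vector $c$ with first coordinate 1, and an integer $N\ge1$, define the polytope

$$Q(I,c,N)=\Big\{q\in\mathbb R^m:\ 0\le q_i\le 1/N,\ \ q_i=0\text{ for }i\notin I,\ \ \sum_iq_iv_i=c\Big\}.$$

Every $v_i$ has first coordinate 1, so each $q$ in this polytope is a probability distribution. It has mean $c$ and is spread over at least $N$ examples. The same polytopes underlie the zonoid depth of Koshevoy and Mosler (1997).

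### 3.1 Averages of a Few Examples

Call a nonempty sequence of at most $t$ indices, with repetitions allowed, a *petal* of $c$ if its vectors have average $c$. Two sequences are disjoint if they share no index. If $c$ has at least $N$ disjoint petals in $I$, then $Q(I,c,N)$ is nonempty: choose one of these petals uniformly, and then one of its entries uniformly.

To *draw an average* from a distribution $q$, we sample $i_1,\dots,i_t$ independently from $q$, pick a nonempty set $J\subseteq\{1,\dots,t\}$ uniformly, and return $c=|J|^{-1}\sum_{j\in J}v_{i_j}$. We show that $c$ has many petals with sufficient probability. The count follows the proof of the sunflower lemma of Erdős and Rado (1960).

Suppose that every $q_i$ is at most $1/N$, and let $A$ be a set with $q(A)\ge\eta$. All $t$ indices fall in $A$ with probability at least $\eta^t$. Condition on this event. Each sequence in $A^t$ then has probability at most $(\eta N)^{-t}$. Put

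$$N'=\frac{\eta N}{2t^2G^{1/t}}\ \ge\ 2\lfloor N/D\rfloor .$$

For $1\le j\le t$, call a pair $(j,s)$ *poor* if every family of disjoint sequences in $A^j$ with vector sum $s$ has fewer than $N'$ members. For each poor pair, fix a maximal such family and let $H(j,s)$ be the set of its indices. Then $|H(j,s)|\le tN'$. By maximality, every sequence in $A^j$ with sum $s$ contains an index of $H(j,s)$.

Call a sequence in $A^t$ *bad* if the length and sum of each of its nonempty subsequences form a poor pair. A bad sequence can be encoded as follows. First give its sum $s$, for which there are at most $G$ choices. Then give a position whose index lies in $H(t,s)$, together with that index, for which there are at most $t^2N'$ choices. This determines the sum of the remaining entries, so the second step can be repeated until no entries remain.

There are thus at most $G(t^2N')^t=(\eta N/2)^t$ bad sequences, of total conditional probability at most $1/2$. A sequence that is not bad has a subsequence whose pair is not poor, and $J$ selects it with probability at least $2^{-t}$. This proves our first lemma.

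**Lemma 1** *Let $q$ be a distribution with all $q_i\le1/N$, and let $q(A)\ge\eta$. With probability at least $\eta^t2^{-t-1}$, an average $c$ drawn from $q$ lies in the convex hull of $\{v_i:i\in A\}$ and has at least $2\lfloor N/D\rfloor$ disjoint petals in $A$.*

### 3.2 Fitting a Distribution to an Average

We do not need to find the petals. The procedure **Fit**$(I,c,N)$ simply returns the point of $Q(I,c,N)$ that minimizes $\frac12\sum_iq_i^2$. This convex quadratic program can be solved exactly in polynomial time (Kozlov et al., 1980).

The constraints are linear, so the equation $\sum_iq_iv_i=c$ has a vector $\theta$ of Lagrange multipliers. Minimizing the Lagrangian one coordinate at a time gives

$$q_i=\min\{\max\{\theta\cdot v_i,\,0\},\,1/N\}\qquad\text{for all } i\in I. \tag{3}$$

Given $q$, such a $\theta$ is found by linear programming. The level sets of $q$ are therefore cut out of $I$ by half-spaces, and so they extend to new inputs.

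### 3.3 Trimming the Sample

A distribution whose mean lies in a half-space may give that half-space very little mass, because one distant point can outweigh many others. We therefore remove outliers, in the sense of Blum et al. (1998) and Dunagan and Vempala (2004). Here the mean must also remain exactly $c$, since an exponentially small shift could move it out of the half-space. The disjoint petals make this possible.

Let $\lambda=1/(dW^2)$ and define

$$C_q=\lambda\,\mathrm{Id}+\sum_iq_iv_iv_i^{\mathsf T},\qquad\Phi(q)=\ln\det C_q .$$

The eigenvalues of $C_q$ lie between $\lambda$ and $\lambda+dU^2$. Hence all values of $\Phi$ lie in one interval of length $\Delta$. Call $q\in Q=Q(I,c,N)$ *balanced in $Q$* if

$$\operatorname{tr}(C_q^{-1}C_p)\le d+1\qquad\text{for all }p\in Q. \tag{4}$$

A balanced point can be found by the usual ascent method for optimal designs (see Khachiyan, 1996). Start at a vertex of $Q$. Linear programming either confirms Equation 4 or returns a vertex $p$ that violates it. In the second case, replace $q$ by $(1-\tau)q+\tau p$, where $\tau=1/(2d(d+1))$.

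To measure the progress, let $\sigma_1,\dots,\sigma_d>0$ be the eigenvalues of $C_q^{-1}C_p$, and let $u=\sum_l(1-\sigma_l)_+\le d$. The violation gives $\sum_l(\sigma_l-1)_+>u+1$. The determinant is therefore multiplied by

$$\prod_l\big(1+\tau(\sigma_l-1)\big)\ \ge\ (1+\tau(u+1))(1-\tau u)\ \ge\ 1+\tau/2 .$$

So the ascent stops within $O(d^2\Delta)$ steps. Each iterate combines polynomially many vertices of $Q$, and all numbers keep polynomial bit length.

The procedure **Trim**$(I,c,N)$ starts with $I_0=I$. For $j=0,1,\dots$, it computes a point $q^{(j)}$ balanced in $Q(I_j,c,N)$. If $j\ge1$ and $\Phi(q^{(j)})\ge\Phi(q^{(j-1)})-1$, it returns $I_j$ and $q^{(j)}$. Otherwise it continues with

$$I_{j+1}=\{i\in I_j:\ v_i^{\mathsf T}C_{q^{(j)}}^{-1}v_i\le\beta\}.$$

By the bound on the range of $\Phi$, at most $\Delta+1$ such restrictions to an ellipsoid take place.

Assume that $c$ has $2N$ disjoint petals in $I$, and fix them. We first check that the polytopes stay nonempty. Suppose that at least $N$ of the petals lie entirely in $I_j$, and let $p\in Q(I_j,c,N)$ be the distribution these surviving petals define. Each of their indices has $p_i\ge1/(2Nt)$, while Equation 4 gives

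$$\sum_ip_i\,v_i^{\mathsf T}C_{q^{(j)}}^{-1}v_i\le d+1 .$$

The next restriction therefore damages at most $2Nt(d+1)/\beta=N/(\Delta+1)$ petals. By induction, at least $N$ petals survive throughout.

Now let $I'=I_j$ and $q=q^{(j)}$ be the output, and put $C=C_{q^{(j-1)}}$. Since $q\in Q(I_{j-1},c,N)$, the eigenvalues $\sigma_l$ of $C^{-1}C_q$ have sum at most $d+1$. The stopping rule gives $\sum_l\ln\sigma_l\ge-1$. Hence

$$\sum_l(\sigma_l-1-\ln\sigma_l)\le2 .$$

Every term is nonnegative, so every $\sigma_l$ is at least $e^{-3}$. That is, $C\preceq e^3C_q$.

Take any $w$ with $\|w\|_\infty\le W$ and $w\cdot c\ge1$. Write $z_i=w\cdot v_i$ and $M=\max_{i\in I'}|z_i|$. We have $\mathbf E_qz\ge1$, and so $\lambda\|w\|^2\le1\le\mathbf E_qz^2$. By the Cauchy–Schwarz inequality and the definition of $I'$,

$$M^2\le\beta\,w^{\mathsf T}Cw\le e^3\beta\,(\lambda\|w\|^2+\mathbf E_qz^2)\le B\,\mathbf E_qz^2\le BM\,\mathbf E_q|z| .$$

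Because $\mathbf E_qz>0$, the positive part of $z$ accounts for at least half of $\mathbf E_q|z|$. Thus

$$\frac M{2B}\le\mathbf E_qz_+\le\frac M{4B}+M\,q\Big(z\ge\frac M{4B}\Big).$$

The next lemma records what has been obtained.

**Lemma 2** *Suppose that $c$ has $2N$ disjoint petals in $I$. Then **Trim**$(I,c,N)$ returns in polynomial time a set $I'$, cut out of $I$ by at most $\Delta+1$ ellipsoids, and a distribution $q\in Q(I',c,N)$. For every $w$ with $\|w\|_\infty\le W$ and $w\cdot c\ge1$,*

$$q\Big(\Big\{i:\ w\cdot v_i\ge\frac M{4B}\Big\}\Big)\ge\frac1{4B},\qquad\text{where }M=\max_{i\in I'}|w\cdot v_i|\geq 1 .$$

In other words, trimming creates an inverse-polynomial margin on an inverse-polynomial part of the distribution, and does so on the side of the hyperplane that contains $c$.

### 3.4 Building the Features

Figure 1 combines the two procedures. We write it with exact sampling. With fair coins only, one round of rejection sampling loses a factor of at most two in success probability per draw, which does not affect the orders of magnitude in Equation 2.

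> **Algorithm BuildFeatures**$(S,r,k,\alpha)$
>
> **Input:** A sequence $S$ of $m\ge1/\gamma$ unlabeled inputs, and the parameters $r,k,\alpha$.
>
> **Output:** A collection of subsets of $\mathcal X$.
>
> **Initialization:** $E=\mathbb R^d$, $I=\{1,\dots,m\}$, $N=m$, and $q$ uniform. Output the feature $\mathcal X$.
>
> Repeat steps 1 and 2 a total of $T$ times, stopping early if an empty polytope is met.
>
> 1. Draw an average $c$ from $q$, and replace $N$ by $\lfloor N/D\rfloor$.
> 2. Toss a fair coin to choose one of the following moves.
>    - *Trim move.* Replace $(I,q)$ by **Trim**$(I,c,N)$, and intersect $E$ with the ellipsoids used.
>    - *Fit move.* Replace $q$ by **Fit**$(I,c,N)$, with multipliers $\theta$. For each $u\in\{0,q_1,\dots,q_m\}$ below $1/N$, output the feature $R_u=\{x:\ \phi(x)\in E,\ \theta\cdot\phi(x)>u\}$.

*Figure 1: The construction of the features.*

At all times, $I=\{i:v_i\in E\}$, every $q_i$ is at most $1/N$, and

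$$N\ge\lfloor m/D^T\rfloor\ge2\gamma m. \tag{5}$$

A run takes time polynomial in $m$, since $m$ exceeds $T$, $d$ and $b$.

Each feature is an intersection of at most $T(\Delta+1)+1$ half-spaces in the $d^2$ pairwise products of the coordinates of $\phi(x)$. An intersection of $s\geq 2$ sets from a class of VC dimension $V_0$ ranges over a class of VC dimension $O(V_0\,s\ln s)$ (Blumer et al., 1989). Hence all our features belong to a fixed class $\mathcal R$ whose VC dimension is at most

$$V=O\big(d^2T\Delta\ln(T\Delta)\big)\le e^{O(\Gamma(\alpha))}. \tag{6}$$

## 4. A Coverage Bound for the Features

Fix $f\in\mathcal L(r,k)$. We describe a sequence of at most $T$ moves that produces a large feature on which $f$ is nearly constant. The description uses $f$, but the algorithm only has to follow it by chance.

For each move we prescribe its type and a set $A\subseteq I$ with $q(A)\ge\eta$. The move *succeeds* if the coin selects that type and the event of Lemma 1 occurs. Whatever the past, this has probability at least $\eta^t2^{-t-2}$. After a successful draw, $c$ has $2N$ disjoint petals for the new value of $N$. So the required polytopes are nonempty, and the new distribution has its mean in the convex hull of the vectors indexed by $A$.

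Say that $q$ is *settled on* a rule $h$ if it is the initial distribution or the result of a fit move, and $q(h=0)\le\alpha$. The initial distribution is settled on the default rule.

Suppose that $q$ is settled on $h$. Let $F$ be the set of examples on which some rule fires in a block earlier than that of $h$. If $q(F)\le\alpha$, we stop. Otherwise some rule $h'$ in an earlier block has $q(h'=1)\ge\alpha/r\ge\eta$. Let $w$ represent $h'$ as in Equation 1, and put $z_i=w\cdot v_i$. The following *phase* settles the distribution on $h'$.

The phase begins with a trim move, with $A=\{i\in I:z_i\ge1\}$. On success $w\cdot c\ge1$, so Lemma 2 applies. From now until the end of the phase, $I$ does not change and $|z_i|\le M$ for all $i\in I$.

Next we set $Z=M/(4B)$ and make a fit move with $A=\{i\in I:z_i\ge Z\}$. This set has mass at least $1/(4B)\ge\eta$ by Lemma 2. On success, $\mathbf E_qz\ge Z$.

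If $q(z\le0)\le\alpha$, then $q$ is settled on $h'$ and the phase ends. If not, put $Z'=(1+\alpha/2)Z$. Then

$$Z\le\mathbf E_qz\le(1-\alpha)Z'+M\,q(z\ge Z')\le(1-\alpha/2)Z+M\,q(z\ge Z'),$$

and therefore

$$q(z\ge Z')\ge\frac{\alpha Z}{2M}\ge\frac\alpha{8B}\ge\eta .$$

We make a fit move with $A=\{i\in I:z_i\ge Z'\}$, replace $Z$ by $Z'$, and apply the same test again.

Throughout these repetitions, $M/(4B)\le Z\le\mathbf E_qz\le M$. Their number is thus at most $\ln(4B)/\ln(1+\alpha/2)\le(4/\alpha)\ln(4B)$. Each phase ends in a strictly earlier block, so there are at most $k+1$ phases and at most $T$ moves in all.

When we stop, $q$ is settled on a rule $h$ with some output $a$, and $q(F)\le\alpha$. On an example outside $F$ where $h$ fires, the first rule to fire belongs to the block of $h$. Hence $q(f\ne a)\le2\alpha$.

It remains to pass from $q$ to a feature. If $q$ is still the initial distribution, the feature $\mathcal X$ will do. Otherwise Equation 3 shows that, for $0\le u<1/N$, the examples in $R_u$ are exactly those with $q_i>u$. Let $n(u)$ be their number, and let $n_{\neq}(u)$ count those among them with $f\ne a$. Then

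$$\int_0^{1/N}\Big(n(u)-\frac{n_{\neq}(u)}{4\alpha}\Big)\,du=1-\frac{q(f\ne a)}{4\alpha}\ge\frac12 .$$

For some $u$ the integrand is at least $N/2$. It changes only at the values $q_i$, so we may take $u$ among the thresholds used in Figure 1. For this $u$ we have $n_{\neq}(u)\le4\alpha\,n(u)$ and, by Equation 5, $n(u)\ge\gamma m$. Together with Equation 2, this establishes the main property of the features.

**Theorem 3** *Let $f\in\mathcal L(r,k)$, let $\alpha\in(0,1/4]$, and let $S$ be any sequence of $m\ge1/\gamma$ points of $\{0,\dots,2^b-1\}^n$. With probability at least $e^{-O(\Gamma(\alpha))}$, **BuildFeatures** outputs a feature that contains at least $\gamma m$ points of $S$, and on which $f$ takes a single value at all but a fraction $4\alpha$ of those points. Here $\gamma\ge e^{-O(\Gamma(\alpha))}$, and the running time is polynomial in $m$.*

Pooling the outputs of $e^{O(\Gamma(\alpha))}\ln(2/\delta)$ independent runs raises the success probability to $1-\delta$.

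## 5. Risk Bounds for the Learning Algorithms

The risk of a classifier is the probability that it misclassifies a new example. We use the standard uniform convergence theorem (see Anthony and Bartlett, 1999): for a class of events of VC dimension $V'$, a sample of size $O((V'+\ln(2/\delta))/\xi^2)$ estimates all their probabilities within $\xi$, with confidence $1-\delta$.

### 5.1 Noise-Free Labels

Let the inputs follow an arbitrary distribution on $\mathcal X$ and be labeled by $f\in\mathcal L(r,k)$. Take $\alpha=1/32$, draw $m=\Theta(V/\gamma^2)$ examples, and pool enough runs of **BuildFeatures** to succeed with probability $0.9$. Consider the classifiers that are constant on a pooled feature and constant on its complement, and return one with the fewest training errors.

On the feature of Theorem 3, one label is correct for at least $7/8$ of the examples. On its complement, one label is correct for at least half. The best training accuracy is therefore at least $1/2+3\gamma/8$.

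These classifiers come from a class of VC dimension $O(V)$. With a suitable constant in $m$, all their accuracies are estimated within $\gamma/8$ with probability $0.9$. So with probability at least $0.8$, the returned classifier has risk at most $1/2-\gamma/4$.

Any learner with such an advantage under every input distribution can be boosted to risk $\epsilon$ and confidence $1-\delta$. The resulting time is polynomial in that of the learner and in $1/\gamma$, $1/\epsilon$ and $\ln(1/\delta)$ (Schapire, 1990; Freund, 1995). Equations 2 and 6 now yield our main result.

**Theorem 4** *Decision lists of at most $r$ half-spaces, balls and holes, with arbitrary real parameters and at most $k$ alternations, are PAC learnable under every distribution on $\{0,\dots,2^b-1\}^n$. Risk $\epsilon$ is reached with probability $1-\delta$ using time and examples*

$$\exp\Big(O\big((k+1)\sqrt{nb}\,\ln(2nb)\ln(2nbr)\big)\Big)\cdot\mathrm{poly}(1/\epsilon,\ln(1/\delta)).$$

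### 5.2 Noisy Labels

Now suppose that the examples $(x,y)$ are independent and satisfy $\Pr(y\ne f(x)\mid x)\le\nu<1/2$ for every $x$. This is the Massart noise condition. The features are built without labels, so the noise only affects the choice among them.

We make that choice by greedy covering, as in the DLM. The algorithm is given in Figure 2 and does not need to know $\nu$. Diakonikolas et al. (2019) use a similar covering to learn a single half-space under this noise.

> **Algorithm Cover**$(S,r,k,\epsilon,\delta)$
>
> **Input:** A sequence $S$ of $m$ labeled examples, and the parameters $r,k,\epsilon,\delta$.
>
> **Output:** A decision list of features from $\mathcal R$.
>
> **Initialization:** $\alpha=\epsilon/16$, $L=\lceil\gamma^{-1}\ln(4/\epsilon)\rceil$, $S'=S$, and an empty list.
>
> 1. If $|S'|\le\epsilon m/4$, add an arbitrary default value and return the list.
> 2. Pool enough runs of **BuildFeatures** on the inputs of $S'$ to succeed with probability $1-\delta/(2L)$.
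> 3. Among the pooled features covering at least $\gamma|S'|$ examples of $S'$, choose a feature $R$ and an output $a$ with the lowest error rate on the examples covered.
> 4. Append $(R,a)$, remove the covered examples from $S'$, and go to step 1.

*Figure 2: The learning algorithm for noisy labels.*

The feature $\mathcal X$ is always available in step 3. Each pass removes at least a fraction $\gamma$ of $S'$, so the list has at most $L$ rules.

Let $\mathcal K$ be the class of sets $R\setminus(R_1\cup\dots\cup R_j)$ with $j\le L$ and $R,R_1,\dots,R_j\in\mathcal R$. By Sauer's lemma, both $\mathcal K$ and the class of lists of at most $L$ features have VC dimension $O(LV\ln(2L))$.

Put $\xi=\gamma\epsilon^2/32$. We can take $m=e^{O(\Gamma(\alpha))}\ln(2/\delta)$, with $\epsilon m/4\ge1/\gamma$, so that with probability $1-\delta/2$ all events

$$\{x\in K\},\qquad\{x\in K,\ y\ne f(x)\},\qquad\{g(x)\ne y\}$$

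have empirical frequency within $\xi$ of their probability. Here $K$ ranges over $\mathcal K$ and $g$ over those lists. Assume that this holds and that step 2 always succeeds. Both happen with probability at least $1-\delta$.

Suppose that $K\in\mathcal K$ contains $s\ge\gamma\epsilon m/4$ training examples. By the noise condition, the number of flipped labels among them is at most

$$m\big(\nu\Pr(x\in K)+\xi\big)\le\nu s+2\xi m\le(\nu+\epsilon/4)\,s .$$

At each pass, apply this to the feature given by Theorem 3, minus the features already chosen. With the appropriate output, its error rate is at most $\nu+\epsilon/4+4\alpha=\nu+\epsilon/2$. The rule selected in step 3 does at least as well.

The examples left to the default add at most $\epsilon/4$ to the training error. The risk of the list is therefore at most $\nu+3\epsilon/4+\xi$. Since $\Gamma(\epsilon/16)=O(\Gamma(\epsilon))$, we obtain the following.

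**Theorem 5** *Let the inputs have any distribution on $\{0,\dots,2^b-1\}^n$, and let the labels follow some $f\in\mathcal L(r,k)$ with Massart noise at most $\nu<1/2$. For $\epsilon,\delta\in(0,1/2)$, **Cover** returns with probability $1-\delta$ a decision list of risk at most $\nu+\epsilon$, using time and examples*

$$\exp\Big(O\Big(\frac{k+1}{\epsilon}\sqrt{nb}\,\ln(2nb)\ln\frac{2nbr}\epsilon\Big)\Big)\cdot\mathrm{poly}(\ln(1/\delta)).$$

When every label is flipped with probability exactly $\nu$, this risk is within $\epsilon$ of the Bayes risk.

## 6. Comparison with Other Bounds

### 6.1 Comparison with Other Algorithms

Alman et al. (2026) learn any function of $r$ half-spaces over $\mathbb R^n$ in time $2^{\sqrt n(\log n)^{O(r)}}$. They allow real inputs and any combining function, but their exponent is below $n$ only for $r=O(\log n/\log\log n)$. The exponent of Theorem 4 is logarithmic in $r$. Their regions fall on whichever side of a hyperplane has a large margin after a Forster transform. A long list calls for a region on the side where the rule fires, and Lemmas 1 and 2 provide one.

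Patel and Vempala (2026) learn a conjunction of $r$ half-spaces with integer weights at most $W_0$ on the cube, with exponent $O(\sqrt{n\log(nW_0)\log r})$ and a further factor polynomial in $W_0$. For polynomial weights this is better than our bound by a logarithmic factor in the exponent. General half-spaces, however, need weights $2^{\Omega(n\log n)}$ (Håstad, 1994). Their algorithm also uses the examples of one class as hard constraints on each half-space. In a decision list, such constraints are guaranteed to be valid only for the first block.

The preprint arXiv:2612.42369 learns De Morgan formulas with $n^{2-\Omega(1)}$ half-space leaves on the cube in time $2^{O(n/\log\log n)}$, for fixed accuracy and confidence. This covers lists of that length with any number of alternations, and it permits arbitrary label noise. Theorem 5 restricts the alternations and the noise. In return it allows any polynomial length, and its exponent is $\tilde O((k+1)\sqrt n)$ for fixed accuracy.

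### 6.2 Comparison with Lower Bounds

The orthogonality arguments behind statistical query lower bounds (Blum et al., 1994; Klivans and Sherstov, 2007) also limit features built without labels.

Write the targets with values $\pm1$, and let $\mathcal F$ be a family of targets that is orthonormal under a distribution $\mu$. If $f$ is constant on three quarters of the mass of $R$, then $|\mathbf E_\mu[f\mathbf 1_R]|\ge\mu(R)/2$. Bessel's inequality gives $\sum_{f\in\mathcal F}(\mathbf E_\mu[f\mathbf 1_R])^2\le\mu(R)$. So a single set $R$ serves at most $4/\mu(R)$ targets.

There are two relevant families on the cube. For the first, let $s=\lfloor\sqrt n\rfloor$, take $u$ uniform in $\{0,1\}^s$, and let $x$ list the products $u_iu_j$, padded with zeros. The parity of $u$ on a set $J$ is odd exactly when $(\sum_{i\in J}u_i-l)^2<1/2$ for some odd $l\le s$. Each such condition is a half-space in $x$. We obtain $2^s$ orthonormal targets in $\mathcal L(s,0)$.

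For the second, let $x$ be uniform and $|J|=k+1\le n$. The parity on $J$ is computed by the list that tests $\sum_{i\in J}x_i\ge l$ for $l=k+1,k,\dots,1$. We obtain $\binom n{k+1}$ orthonormal targets in $\mathcal L(k+1,k)$. Counting the expected number of targets served gives the following bounds.

**Proposition 6** *Consider a randomized procedure that sees the input distribution on $\{0,1\}^n$, but no labels, and outputs at most $P$ sets. Suppose that, for every distribution and every target in a class, with probability at least $1/2$ one of these sets has mass at least $\gamma_0$ and the target is constant on three quarters of it. Then $P/\gamma_0\ge2^{\lfloor\sqrt n\rfloor}/8$ for the class $\mathcal L(\lfloor\sqrt n\rfloor,0)$, and $P/\gamma_0\ge\binom n{k+1}/8$ for the class $\mathcal L(k+1,k)$.*

Thus, on the cube, for polynomial length, constant purity and polylogarithmic $k$, the exponent of Theorem 3 is optimal up to logarithmic factors. When $k$ is linear in $n$, features built without labels have exponential cost. These are not lower bounds for all learning algorithms.

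## 7. Conclusion and Open Problems

Decision lists of polynomially many half-spaces, balls and holes can be learned on the cube in time $2^{\tilde O((k+1)\sqrt n)}$, under any distribution and with no margin. For fixed accuracy, the same bound holds for reaching the noise level under Massart noise. The noisy-label learner has the form of a decision list machine: it builds features from the data and covers the examples greedily. The guarantee comes from using features derived from exact averages of about $\sqrt n$ examples.

Three questions remain. The first is the correct dependence on the alternations, since our exponent is about $(k+1)\sqrt n$ while Proposition 6 gives about $\sqrt n+k$. The second is whether the factor $\sqrt b$ can be removed, so that real inputs of any precision are covered. It arises only from counting sums in Lemma 1. The third is whether the factor $1/\epsilon$ in the exponent of Theorem 5 can be replaced by a power of $\ln(1/\epsilon)$.
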